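# Invariant Generation for Multi-Path Loops with Separately Block-Projective Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ideal of all polynomial relations between the initial and the current values of program variables, for programs with invertible assignments whose guards are ignored. An assignment is *block-projective* if the variables split into ordered blocks, each of which undergoes an invertible linear or linear fractional substitution with a matrix depending rationally on the earlier blocks. The number and the sizes of the blocks are arbitrary, and no closed form is required.

We compute the invariant ideal of arbitrarily nested programs built from such assignments, from inner loops over them, and from invertible extended P-solvable inner loops. Inner loops with a prime invariant ideal may each use their own block order, while all other pieces must share one. For a multi-path loop with $m$ variables and $r$ inner loops, all with prime ideals, $m+r$ compositions of ideals suffice. The previously stated bound is $m\cdot r$, and we show that without a hypothesis of this kind the previous iteration need not terminate. Our main tool is a degree bound for linear difference systems over function fields of flag varieties.

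## 1 Introduction

Polynomial invariants of a loop form an ideal, and a basis of this ideal describes all of them at once. Humenberger, Jaroschek and Kovács [8] compute such a basis for loops $(B_1^*;\dots;B_r^*)^*$ whose branches are *extended P-solvable*, that is, have closed forms in exponentials and factorials. They compose the ideals of the branches until a fixed point is reached, and state a bound of $m\cdot r$ steps for $m$ variables. An important feature of their setting is that each branch is solved separately.

In this paper we keep that feature and remove the need for closed forms. Consider the two branches below, where tuples are assigned simultaneously:

$$B_1:\ (c,a,b,u,v):=(c+1,\ b,\ a+cb,\ v,\ u+bv),\qquad B_2:\ c:=c+u^2v .$$

In $B_1$, the pair $(a,b)$ obeys a second-order recurrence with coefficient $c$, and $(u,v)$ obeys a second-order recurrence with coefficient $b$. The branch $B_2$ feeds $(u,v)$ back into $c$. Each branch is block-projective, but no block order works for both. Our results cover $(B_1^*;B_2^*)^*$.

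Call an inner loop *connected* if its invariant ideal is prime. For the inner loops we consider, this property is decidable. We prove the following.

1. **Nested multi-path programs (Theorem 16).** Let a program be built from block-projective assignments, block-projective inner loops and invertible extended P-solvable inner loops. Suppose that all pieces other than connected inner loops are block-projective for one common block order. Then its invariant ideal, for symbolic initial values, is computable.
2. **Number of iterations (Theorem 12).** If all $r$ inner loops of a multi-path loop are connected, then $m+r$ compositions suffice.
3. **Single paths (Theorem 9).** For a single block-projective assignment, the invariant ideal is also computable for concrete initial values, provided the orbit meets no singularity of the assignment.

The termination theorem of [8] is false as stated (Example 13), and we do not recover all of its claimed scope. We exclude non-invertible branches, and non-connected branches without a common block order. We do cover all invertible extended P-solvable branches whose exponential bases generate a torsion-free group.

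The main difficulty comes from matrix blocks. They produce difference Galois groups with semisimple parts, which cannot be described by sums and products. We describe these parts by flag varieties. A flag variety of this kind has no invariant point at which an indicial equation could bound the degree of a solution. We obtain a bound from the growth of heights instead (Proposition 6).

Section 2 fixes the programming model and the algebraic background. Section 3 shows how to solve linear systems over towers of difference fields. Section 4 derives the results on loops.

**Related Work.** Fixed point computations with invariant ideals go back to Rodríguez-Carbonell and Kapur [18] and Kovács [11]. Extended P-solvable loops were introduced in [7]. Cyphert and Kincaid [3] treat general control flow by a monotone abstraction, which is not complete in general. Hrushovski, Ouaknine, Pouly and Worrell [6] compute all invariants of affine programs, including non-invertible ones, and prove that this is impossible for polynomial programs. For single-path polynomial loops with concrete initial values the problem is Skolem-hard [15].

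Feng [5] computes Galois groups of linear difference systems over $\overline{\mathbb Q}(n)$, which corresponds to one matrix block above a counter. Karr [10] and Abramov, Bronstein, Petkovšek and Schneider [1] solve linear equations over towers of sums and products, the latter following Singer's work on differential equations [19]. Our treatment of sums and products follows these papers. We know of no earlier algorithm for matrix blocks nested to arbitrary depth.

From Derksen, Jeandel and Koiran [4] we take the idea of collecting connected pieces of a group until only a finite group is left. The link between fixed fields and ideals in Lemma 14 is due to Müller-Quade and Beth [14]. A related termination argument for intersections of fields appears in [16].

## 2 Preliminaries

### 2.1 Programming Model and Invariants

Let $\mathbb K=\overline{\mathbb Q}$, let $x=(x_1,\dots,x_m)$ be the program variables, and put $\Omega=\mathbb K(x)$. As in [8], guards are ignored. Programs are built from *atoms* by sequencing $P;P'$, branching $P+P'$ and iteration $P^*$. Each execution computes a birational map, and $S(P)$ denotes the set of these maps.

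For a set $S$ of birational maps, its *invariant ideal* is
$$\mathcal I(S)=\{p\in\mathbb K[x,y]\mid p(x,g(x))=0\text{ for all }g\in S\}.$$
Its extension $J(S)\subseteq\Omega[y]$ is the ideal of the points $g(x)\in\Omega^m$. Each of the two ideals can be computed from the other. We call $S$ *connected* if it contains the identity and $\mathcal I(S)$ is prime.

**Definition (block-projective maps).** A *block order* $\Xi=(\mathbf x_1,\dots,\mathbf x_l)$ is an ordered partition of the variables. The group $\mathrm{BP}(\Xi)$ consists of the maps
$$[\mathbf x_j:1]\mapsto A_j\,[\mathbf x_j:1],\qquad A_j\in GL_{|\mathbf x_j|+1}\big(\mathbb K(\mathbf x_1,\dots,\mathbf x_{j-1})\big),\quad 1\le j\le l.$$
In particular, every block may be updated affinely, with an invertible matrix and a vector that depend on earlier blocks.

An *inner loop* has its own counter $n$, which starts at $0$. Its set of maps is $\{g_n\mid n\ge0\}$, where $g_n$ is the effect of $n$ iterations. We consider two kinds.

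- It is *block-projective* if its body is block-projective for some block order. The matrices may also depend rationally on $n$, and must then be defined and invertible for each $n\in\mathbb N$.
- It is *invertible extended P-solvable* if all $g_n$ are birational and are given by a known rational expression in $x$, $n$, powers $\theta_i^n$ and falling factorials $(n+\zeta_j)^{\underline n}$. Here $\theta_i\ne0$, the $\zeta_j\notin\mathbb Z_{<0}$ are distinct modulo $\mathbb Z$, and the denominator is nonzero for every $n$. The loop is *torsion-free* if the $\theta_i$ generate a torsion-free group.

An atom is a block-projective assignment or an inner loop of one of these kinds.

**Definition (admissible programs).** A program is *admissible* if a block order $\Xi$ is given such that every atom is a connected inner loop or has all its maps in $\mathrm{BP}(\Xi)$.

### 2.2 Difference Fields and Modules

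Let $C$ be the algebraic closure of a finitely generated field of characteristic zero. We freely use the standard algorithms for factorization, elimination, normalization, divisors and spaces of sections. Multiplicative relations in $C^*$ are computable, by factorization and [13]. By passing to Jordan form, one can therefore compute $\{N\in\mathbb Z\mid A^Nu=u'\}$ for invertible $A$ and vectors $u,u'$ over $C$, as in [9].

A *difference field* is a field $F\supseteq C$ with an automorphism $\sigma$ whose fixed field is exactly $C$. Since $C$ is algebraically closed, this property passes to powers of $\sigma$ and to algebraic extensions. Put $\partial F=\{\sigma(f)/f\mid f\in F^*\}$.

A *module* is a finite-dimensional $F$-space with a bijective $\sigma$-semilinear map $\phi$. In a basis, $\phi u=A\sigma(u)$, and $\phi^K$ has the matrix $A_K=A\,\sigma(A)\cdots\sigma^{K-1}(A)$. A *fundamental matrix* is an invertible matrix $\Phi$ with $A\sigma(\Phi)=\Phi$. We use the following facts from Picard–Vessiot theory [17, Chapter 1].

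- **(PV1)** After $\sigma$ is replaced by a power, every module has a fundamental matrix over some difference field extension.
- **(PV2)** If $F(\Phi)$ is such an extension, then $F[\Phi,\det\Phi^{-1}]$ has no $\sigma$-stable ideal other than zero and itself. It is the coordinate ring of a torsor under the Galois group, and the Galois correspondence holds.
- **(PV3)** Submodules correspond to Galois-stable subspaces of the solution space. The dimension of the Galois group is unchanged by algebraic extension of $F$ and by passing to powers of $\sigma$. If $A\in G(F)$ for an algebraic group $G$ over $C$, then the Galois group is conjugate to a subgroup of $G$.

We will solve three problems.

- **(R)** Compute a $C$-basis of $\{u\in F^n\mid A\sigma(u)=u\}$.
- **(M)** For $a_1,\dots,a_s\in F^*$, compute the lattice $\{e\in\mathbb Z^s\mid\prod a_i^{e_i}\in\partial F\}$.
- **(H)** Compute finitely many classes in $F^*/\partial F$ that contain every $\rho$ with $A\sigma(u)=\rho u$ for some $u\neq0$.

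Problem (R) includes inhomogeneous equations with unknown constant parameters. Applying (H) and (R) to exterior powers shows that the submodules of a given dimension are the decomposable vectors in finitely many computable $C$-spaces. Hence one can decide whether some submodule satisfies given polynomial conditions on its Plücker coordinates, and find one if so.

## 3 Towers of Difference Fields

### 3.1 Sums, Products and Flags

A *polarization* of $F$ over a difference subfield $k$ is a normal, geometrically irreducible, projective $k$-variety $Z$ with function field $F$, on which $\sigma$ acts as a semilinear automorphism fixing an ample divisor $\mathcal H$. A module over $F$ *descends* if it is spanned by a finite-dimensional $\phi$-stable $k$-subspace.

**Definition (towers).** A *tower* is a finite chain of difference fields that starts with $C$, and in which every extension $F\subset E=F(Y)$ is one of the following steps.

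- **Σ-step:** $Y=\mathbb P^1$ and $\sigma t=t+\beta$, where $\beta\in F\setminus(\sigma-1)F$.
- **Π-step:** $Y=\mathbb P^1$ and $\sigma t=\alpha t$, where $\alpha\in F^*$ has infinite order modulo $\partial F$.
- **Flag step:** $Y$ is a projective variety with a semilinear action of $\sigma$, and three conditions hold.
  - **(F1)** Over $\bar F$, the variety $Y$ is identified with the full flag variety $Y_0$ of a simply connected semisimple group $G$ over $C$. For a chosen extension of $\sigma$ to $\bar F$, the action on sections is $f\mapsto g\cdot f^\sigma$. Here $f^\sigma$ is the action on coefficients and $g\in G(\bar F)$.
  - **(F2)** The module $H^0(Y,T_Y)$, which is a form of $\mathfrak g=\operatorname{Lie}G$, is a direct sum of pairwise non-isomorphic irreducible modules $\mathfrak l_i$. Over $\bar F$ these are the simple factors of $\mathfrak g$.
  - **(F3)** The field $F$ is polarized over an earlier field $k$ of the tower, and no $\mathfrak l_i$ descends.

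By Karr [10] (see also [1, Sections 2 and 4]), the conditions on $\beta$ and $\alpha$ are equivalent to $E$ having no new constants. The only periodic prime divisors are then $\infty$ for a Σ-step, and $0,\infty$ for a Π-step. Lemma 3 will show that a flag step has no periodic prime divisor and creates no new constants.

**Lemma 1.** Let $F$ belong to a tower. For subspaces $U,U'$ of a module over $F$, the set $\{N\in\mathbb Z\mid\phi^NU=U'\}$ is computable.

*Proof.* Assume that we can solve $\sigma^Nf=f'$ for elements of $F$. This is trivial for $F=C$.

Consider first vectors $u,u'$, with minimal monic annihilators $L,L'\in F[\sigma]$. If $\phi^Nu=u'$, then $\sigma^N$ maps the coefficients of $L$ to those of $L'$. A nonconstant coefficient is not periodic, so it leaves at most one candidate for $N$. If all coefficients are constant, the iterates of $u$ span a finite-dimensional $C$-space, and we have an orbit problem over $C$.

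Plücker coordinates reduce subspaces to lines $U,U'$. These must generate the same submodule $V=U\oplus\phi U\oplus\dots\oplus\phi^{n-1}U$. Let $\pi_U\in\operatorname{End}_F(V)$ be the projection onto the first summand. Then $\phi^NU=U'$ if and only if $\phi^N\pi_U\phi^{-N}=\pi_{U'}$, which is a problem about vectors.

Finally, for large $t$, an element $f$ of the next field $F(Y)$ is determined by the subspace $\{(p,q)\mid p=fq\}$ of the module $H^0(Y,\omega_Y^{-t})^2$. So we can solve the problem for elements of $F(Y)$, and the induction continues. ∎

A prime divisor of $Y$ or $Z$ is determined by the sections of large degree that vanish on it. Hence we can also compute all $N$ such that $\sigma^N$ maps one given prime divisor to another.

**Heights.** Let $Z$ be a polarization of dimension $a\ge1$. Choose a finite morphism $Z\to\mathbb P^a$ given by a multiple of $\mathcal H$, and let $z$ be the coordinates on $\mathbb P^a$. The *places* of a finite extension $F'$ of $\bar k(z)$ are the prime divisors $v$ of the normalization of $\mathbb P^a$ in $F'$. They have weights $n_v=\deg v/[F':\bar k(z)]$. For a nonzero tuple $u$, put
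$$\log\|u\|_v=-n_v\min_i\operatorname{ord}_vu_i,\qquad h(u)=\sum_v\log\|u\|_v .$$
The height $h$ is nonnegative, independent of $F'$ and invariant under scaling. For coprime forms in $z$ it is their degree. It is invariant under $\sigma$, since $\sigma$ preserves the degrees of the prime divisors of $Z$.

The *growth rate* of a module is
$$\lim_{K\to\infty}\frac1K\sum_v\log\max(\|A_K\|_v,\|A_K^{-1}\|_v).$$
The limit exists by subadditivity and does not depend on the basis.

**Lemma 2.** Let $F$ be polarized over a field $k$ of a tower. One can decide whether a module over $F$ descends. If it does not, one can compute a positive lower bound for its growth rate.

*Proof.* If the module descends, all $\phi^{\pm K}$ map a suitable basis into one finite-dimensional $k$-space. The growth rate is then zero.

In general, let $\Lambda_v=\mathcal O_v^n$ for each prime divisor $v$ of $Z$. Only finitely many orbits contain a $v$ with $A\notin GL_n(\mathcal O_v)$, and Lemma 1 determines them. We examine each of these orbits.

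*Infinite orbit.* The lattices $\phi^{-j}\Lambda_{\sigma^jv}$ equal a computable lattice $\Lambda^+$ for $j\gg0$, and a computable lattice $\Lambda^-$ for $j\ll0$. If $\Lambda^+\neq\Lambda^-$, then $A_K\notin GL_n(\mathcal O_w)$ for at least $K-O(1)$ primes $w$ of the orbit. This bounds the growth rate from below. Otherwise the lattices $\phi^j\Lambda^+$ form a $\phi$-stable family, almost all of whose members are standard.

*Orbit of length $p$.* For $\psi=\phi^{\pm p}$, consider the increasing lattices $\Lambda_j=\sum_{i\le j}\psi^i\Lambda_v$. If they stabilize, every basis vector has a monic annihilator over $\mathcal O_v$. By Gauss's lemma its minimal annihilator is integral as well. So they stabilize if and only if $\Lambda_n=\Lambda_{n-1}$.

If they do not stabilize, then $\Lambda_j/\Lambda_v$ has length at least $j$. Some $\psi^i$ with $i\le j$ then has an entry with a pole of order at least $j/n$, which bounds the growth rate from below. If both chains stabilize, comparing determinants gives a lattice with $\phi^p\Lambda=\Lambda$, and hence a stable family along the orbit.

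If no orbit gives growth, the stable families define a $\phi$-stable coherent sheaf on $Z$. The sections of its twist by a large multiple of $\mathcal H$ show that the module descends. ∎

Now fix a flag step. Put
$$V_\lambda=H^0(Y_0,L_\lambda),\qquad R_\lambda=V_\lambda\otimes_C\bar F,\qquad R=\bigoplus_\lambda R_\lambda,$$
where $\lambda$ ranges over the dominant weights. The ring $R$ is factorial with units $\bar F^*$. Its homogeneous elements, up to scalars, are the effective divisors on $Y_{\bar F}$. Moreover $V_\lambda V_\mu=V_{\lambda+\mu}$.

Let $\eta$ be the sum of the fundamental weights, let $|\lambda|$ be the sum of the coordinates of $\lambda$ in the basis of fundamental weights, and let $d=\dim Y$. Then $\omega_{Y_0}^{-1}=L_{2\eta}$ and $\dim V_{t\eta}=(t+1)^d$.

Norms and heights of elements of $R$ are taken on their coefficients in a $C$-basis. These norms are multiplicative, so $h(ff')=h(f)+h(f')$. Put
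$$\gamma_K=g^{\sigma^{-K}}\cdots g^{\sigma^{-1}},\qquad h_\lambda(K)=\sum_v\log\|\gamma_K\|_{\lambda,v},$$
where $\|\cdot\|_{\lambda,v}$ is the norm of the matrix on $V_\lambda$. Then $h(\sigma^Kf)=h(\gamma_Kf)$. The function $h_\lambda(K)$ is subadditive in $K$. It is additive in $\lambda$, because $V_\lambda V_\mu=V_{\lambda+\mu}$.

**Lemma 3.** In a flag step the following hold.

(a) One can compute $\kappa>0$ with $h_\lambda(K)\ge\kappa|\lambda|K$ for all $\lambda$ and $K\geq 0$.

(b) Each $R_\lambda$ is irreducible under every positive power of $\sigma$. In particular, $Y$ has no periodic prime divisor and $E$ has no new constants.

*Proof.* (a) Let $\varpi$ be a fundamental weight of the $i$-th simple factor. That factor of $\mathfrak g$ embeds into $\operatorname{End}V_\varpi$, and $G$ acts on $V_\varpi$ with determinant one. Hence the norms of $\operatorname{Ad}\gamma_K^{\pm1}$ on that factor are at most $\|\gamma_K\|_{\varpi,v}^{\dim V_\varpi}$. Lemma 2 now bounds $\lim h_\varpi(K)/K$ from below. By subadditivity, the same bound holds for every $K$.

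(b) The Galois group $\mathcal G$ of $\bigoplus\mathfrak l_i$ acts by automorphisms on the solution space, a Lie algebra isomorphic to $\mathfrak g$. So $\operatorname{Lie}\mathcal G$ is a $\mathcal G$-stable subspace of $\mathfrak g$. By (F2), it is a sum of simple factors.

No factor is missing. Otherwise some $\mathfrak l_i$ would have an algebraic fundamental matrix $\Phi$ for a power $\sigma^p$. Its matrices $A_{pK}=\Phi\,\sigma^{pK}(\Phi)^{-1}$ would have bounded height, contrary to Lemma 2.

Thus $\dim\mathcal G=\dim G$. By (PV3), the Galois group of the system defined by $g$ over $(\bar F,\sigma^t)$ is all of $G$, and $G$ acts irreducibly on $V_\lambda$. A periodic divisor would give a periodic line in some $R_\lambda$ with $\lambda\ne0$. The zero divisor of a new constant would be periodic. ∎

### 3.2 A Degree Bound for Flag Steps

In this subsection, all implied constants are computable from the flag step, the displayed subscripts and any fixed input matrix. For $0\neq f\in R_\lambda$, define the *defect*
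$$\delta_{K,v}(f)=\log\frac{\|\gamma_K\|_{\lambda,v}\,\|f\|_v}{\|\gamma_Kf\|_v}\ \ge 0,\qquad \delta_K(f)=\sum_v\delta_{K,v}(f).$$
It is additive on products, and
$$h(\sigma^Kf)=h_\lambda(K)+h(f)-\delta_K(f).\tag{1}$$
We also have $|h(\sigma f)-h(f)|=O(|\lambda|)$, and likewise for tuples.

The next two lemmas say that the defect is small. The first resembles Shidlovskii's lemma, and uses arithmetic progressions much as in [2]. The second uses the familiar idea of approximating a divisor by sections of its multiplier ideals [12].

**Lemma 4.** For $\epsilon>0$ and $0\neq f\in R_\lambda$, we have $\delta_K(f)\le\epsilon K+O_{\lambda,\epsilon}(h(f)+1)$.

*Proof.* Let $n=\dim V_\lambda$, $f_i=\sigma^if$ and $\epsilon'>0$. By Szemerédi's theorem [20], we can find $L$ such that every subset of $\{1,\dots,L\}$ with more than $\epsilon'L$ elements contains an $n$-term arithmetic progression $I$. By Lemma 3(b), each such $(f_i)_{i\in I}$ is a basis of $R_\lambda$. Put
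$$\beta_{I,v}=\sum_{i\in I}\log\|f_i\|_v-\log\|\det(f_i)_{i\in I}\|_v\ \ge0,\qquad\beta_v=\sum_I\beta_{I,v}.$$
By the product formula, $\sum_v\beta_v=O_{\lambda,L}(h(f)+1)$.

Express a constant basis of $R_\lambda$ through $(f_i)_{i\in I}$ by Cramer's rule. This gives $\min_{i\in I}\delta_{K,v}(f_i)\le\beta_{I,v}$. Hence at each place at most $\epsilon'L$ indices $i$ satisfy $\delta_{K,v}(f_i)>\beta_v$. For these indices we use the trivial bound $\log(\|\gamma_K\|_{\lambda,v}\|\gamma_K^{-1}\|_{\lambda,v})$, whose sum over $v$ is $O_\lambda(K)$.

Averaging over $i$, we find an index with
$$\delta_K(f_i)\le\epsilon'\,O_\lambda(K)+O_{\lambda,L}(h(f)+1).$$
By (1), $\delta_K(f_i)$ and $\delta_K(f)$ differ by $O_{\lambda,L}(1)$. It remains to choose $\epsilon'$ small. ∎

**Lemma 5.** Fix a finite extension $F'$ of $\bar k(z)$. For $\epsilon>0$, every $\lambda$, and every nonzero $f\in V_\lambda\otimes F'$,
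$$\delta_K(f)\le\epsilon|\lambda|K+O_{F',\epsilon}(h(f)+|\lambda|).$$

*Proof.* We may assume $\lambda\neq0$. Replace $f$ by the product of its conjugates over $\bar k(z)$. This multiplies $\lambda$ and $h(f)$ by a constant and does not decrease the defect. After scaling, the coefficients of $f$ are coprime forms in $z$. So $f$ defines a divisor $D$ of class $(h(f),\lambda)$ on $X=\mathbb P^a\times Y_0$ over $\bar k$.

Let $t$ be a positive integer and $c=t/|\lambda|$. We use the following consequence of Nadel vanishing [12, Prop. 9.4.26]. If $H$ is very ample and $L-cD$ is ample, then
$$\omega_X(L+(\dim X)H)\otimes\mathcal J(cD)$$
is globally generated, where $\mathcal J(cD)$ is the multiplier ideal. Take $H=(1,\eta)$ and $L=(\lceil c\,h(f)\rceil+1,(t+1)\eta)$. We obtain a nonzero section $f'$ in $\mathcal J(cD)$ of class $(b,\mu)$, where $b=\lceil c\,h(f)\rceil+d$ and $\mu$ depends only on $t$. Let $D'$ be its divisor.

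Let $\pi:Z'\to\mathbb P^a$ be the normalization in a finite extension over which $\gamma_K$ is defined. Consider the dominant, generically finite map
$$\psi:Z'\times Y_0\dashrightarrow X,\qquad(z',y)\mapsto(\pi z',\gamma_K(z')^{-1}y).$$
For a place $v$, let $w=v\times Y_0$. The valuative description of multiplier ideals [12, Section 9.2], together with the ramification formula, gives
$$\operatorname{ord}_w\psi^*D'\ \ge\ c\operatorname{ord}_w\psi^*D-(1+\operatorname{ord}_w\operatorname{Jac}\psi).\tag{2}$$

We compute the terms of (2). Near $w$, a local equation of $\psi^*D$ is $\gamma_Kf$ divided by a section $\gamma_Kf_0$ of minimal order, where $f_0\in V_\lambda$ is constant. Hence $n_v\operatorname{ord}_w\psi^*D=\delta_{K,v}(f)$. In the same way, $n_v\operatorname{ord}_w\psi^*D'$ is $\delta_{K,v}(f')$ plus a term from the common factor of the coefficients of $f'$. These extra terms are nonnegative and sum to at most $b$.

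The Jacobian matrix is block triangular. The block of $\pi$ contributes $e_v-1$, where $e_v$ is the ramification index. The vector fields in $\mathfrak g$ generate the tangent bundle of $Y_0$, and $\psi$ transforms them by $\operatorname{Ad}\gamma_K^{-1}$. So the other block contributes at most $d$ times the pole order of $\operatorname{Ad}\gamma_K$. The weighted sum of these pole orders is $O(K)$.

The defect vanishes at places where $\gamma_K$ is integral. The remaining places lie over $K$ translates of a fixed divisor of $Z$, and hence over a divisor of degree $O(K)$ in $\mathbb P^a$. Thus $\sum n_ve_v=O(K)$ over these places. Summing (2) over them gives
$$c\,\delta_K(f)\le\delta_K(f')+b+O(K),$$
where the last constant is independent of $t$. Lemma 4 and $h(f')\le b$ give $\delta_K(f')\le K+O_t(b+1)$. Therefore
$$\delta_K(f)\le O(|\lambda|K/t)+O_t(h(f)+|\lambda|),$$
and we choose $t$ large. ∎

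Let $Q$ be the fraction field of $R$. For $A\in GL_n(E)$, let $\phi=A\sigma$ act on $Q^n$ and on its exterior powers. Define the graded $R$-modules
$$U_N=\{u\in R^n\mid\phi^ju\in R^n\text{ for }0\le j\le N\},\qquad U_\infty=\bigcap_NU_N .$$
We write $U_N[t]$ for the part of degree $2t\eta$. If $I$ is an ideal with greatest common divisor $1$ and $Iu\subseteq U_N$, then $u\in U_N$. This also holds for $N=\infty$.

Suppose that $M\subseteq Q^n$ is a $\phi$-stable subspace of dimension $i\geq1$, spanned by homogeneous elements of $U_\infty$. The $i$-fold wedge products of elements of $U_\infty\cap M$ generate a module $I\cdot s_M$. Here $s_M$ is a homogeneous vector over $R$, and $I$ is an ideal with greatest common divisor $1$. We have $\phi s_M=c\,s_M$ with $c$ of degree zero, and $c\,\sigma(I)\subseteq I$. Hence $c\in R$, and so
$$\phi s_M\in\bar F^*s_M.\tag{3}$$

**Proposition 6.** Given $A\in GL_n(E)$, one can compute $t$ such that $U_\infty\ne0$ implies $U_\infty[t]\neq0$.

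*Proof.* Let $e\ge1$ be least with $U_\infty[e]\ne0$. We bound $e$, and may assume $e\ge2$.

*Step 1: $U_N[2e]=U_\infty[2e]$ for some $N=O(e)$.* Let $M_j$ be the $Q$-span of $U_j[2e]$. These spaces decrease, and $M_{j+1}\subseteq M_j\cap\phi^{-1}M_j$. Consider an interval of indices, with at least two elements, on which $M_j$ equals a fixed space $M$. Then $M$ is $\phi$-stable. If $M=0$ we are done.

Otherwise, let $\mathfrak c_j$ be the greatest common divisor of the coordinates of all top wedge products from $U_j\cap M$. Within the interval, $\mathfrak c_j$ divides $\mathfrak c_{j+1}$, and each has $O(e)$ prime factors. So if the interval is longer than $O(e)$, two consecutive ones agree.

For that $j$, the modules $U_j\cap M$ and $U_{j+1}\cap M$ agree at every prime element of $R$, and hence are equal. Thus $U_j\cap M$ is mapped into itself by $\phi$, and so it lies in $U_\infty$. Since $M_j$ changes at most $n$ times, the claim follows.

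*Step 2: $U_\infty[2e]$ contains some $u\neq0$ of height $O(e^2)$.* Fix a finite extension $F'$ of $\bar k(z)$ containing $F$, over which (F1) is defined. Write $A=P/q$, with $q$ and the entries of $P$ homogeneous and without a common factor.

The condition $\phi^ju\in R^n$ is equivalent to $T_ju\in R^n$, where $T_j=\sigma^{-j}(A)\cdots\sigma^{-1}(A)$. Put $\Delta=\prod_{i=1}^N\sigma^{-i}(q)$. The tuple $(\Delta,\Delta T_1,\dots,\Delta T_N)$ has entries in $R$, and its height is at most
$$\sum_{i=1}^N h\big(\sigma^{-i}(q,P)\big)=O(N^2).$$
It is defined over $F'$ up to a scalar, because all $\sigma^{-i}(A)$ have entries in $E$.

Let $T=\sum_{j=0}^N C_jT_j$, with $T_0=1$ and sufficiently general matrices $C_j$ over $\mathbb Q$. By Nakayama's lemma, at each of the finitely many primes dividing $\Delta$, the rows of $T$ generate the same lattice as the rows of all $T_j$ together. At all other primes the $T_j$ are integral. Hence $U_N[2e]$ is isomorphic to the solution space of the single linear system
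$$(\Delta T)\,u=\Delta\,u',\qquad u,u'\in R_{4e\eta}^n .$$

This system is defined over $F'$ and has height $O(e^2)$. It has $2n(4e+1)^d$ unknowns. Its solution space has dimension at least $(2e+1)^d$, since it contains $R_{2e\eta}\cdot U_\infty[e]$. This is a fixed positive fraction of the number of unknowns.

We now argue as in Siegel's lemma. Expand in a basis of $F'$ over $\bar k(z)$ and clear denominators, so that the coefficients are polynomials of degree $O(e^2)$. Keep a maximal independent set of equations. For polynomial unknowns of degree a large constant times $e^2$, there are more unknown coefficients than conditions. This gives $u$, defined over $F'$.

*Step 3: an eigenvector of large degree and small height.* Let $M$ be the span of all $\phi^ju$, and let $i=\dim M$. The vector $u\wedge\phi u\wedge\dots\wedge\phi^{i-1}u$ has degree $O(e)$ and height $O(e^2)$. It is defined over a fixed finite extension of $F'$, and it is an $R$-multiple of $s=s_M$.

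Let $\lambda$ be the degree of $s$, and let $s_1$ be a nonzero coordinate. Heights and defects are nonnegative and additive on products. Lemma 5 therefore gives
$$h(s)=O(e^2),\qquad\delta_K(s_1)\le\tfrac\kappa2\,eK+O(e^2).$$

Contract $s$ with a coordinate $(i-1)$-form so that the result $s'\in R_\lambda^n$ is nonzero. Then $Is'\subseteq U_\infty$, and hence $s'\in U_\infty$. The weight $2|\lambda|\eta-\lambda$ is dominant, so the minimality of $e$ gives $|\lambda|\ge e$. By (1) and Lemma 3(a),
$$h(\sigma^Ks)\ge h(\sigma^Ks_1)\ge\tfrac\kappa2\,eK-O(e^2).\tag{4}$$

*Step 4: comparison.* Write $(\bigwedge^iA)^{-1}=P'/q'$, with $q'$ and the entries of $P'$ in one space $R_\mu$. By (3), $q'\sigma(s)$ is a scalar multiple of $P's$. Using (1) and Lemma 4, we obtain
$$h(\sigma^{j+1}s)-h(\sigma^js)\le h(\sigma^jP')-h(\sigma^jq')\le h(P')+\delta_j(q')\le\epsilon j+O_\epsilon(1).$$
Sum over $j<K$ and compare with (4). For all $K$ and $\epsilon>0$,
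$$\tfrac\kappa2\,eK\le c_1e^2+\epsilon K^2+c_\epsilon K,$$
where $c_1$ and $c_\epsilon$ are computable and $c_1$ is independent of $\epsilon$. Choose an integer $L\ge2(c_1+2)/\kappa$, and put $\epsilon=L^{-2}$ and $K=Le$. The inequality becomes $e\le c_\epsilon L$. ∎

### 3.3 Solving Linear Systems over Towers

**Proposition 7.** Problems (R), (M) and (H) are solvable over every field of a tower.

*Proof.* This holds over $C$. Assume it for $F$, and let $E=F(Y)$ be a step. In all three cases $\sigma$ acts trivially on $\operatorname{Pic}Y$. Lemma 1 lets us sort any finite set of prime divisors into orbits.

*Problem (M).* If $\prod a_i^{e_i}\in\partial E$, then the sum of its orders along each orbit is zero. These are linear conditions on $e$. When they hold, its divisor is $(\sigma-1)D$ for a unique $D$ supported on non-periodic primes, and $D$ is linear in $e$.

On $\mathbb P^1$ we make $D$ principal by adding a multiple of $\infty$. In a flag step, we require the weight of $D$ to be zero, which is another linear condition. Dividing by the resulting element of $\partial E$ leaves an element of $F^*$. Now $F^*\cap\partial E$ equals $\alpha^{\mathbb Z}\partial F$ in a Π-step, and $\partial F$ otherwise. So we conclude by (M) for $F$.

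*Denominators.* Suppose $A\sigma(u)=\rho u$ with $u\ne0$. Let $\nu(\mathfrak p)=\min_i\operatorname{ord}_{\mathfrak p}u_i$, and let $b(\mathfrak p)$ be the largest pole order in $A$ and $A^{-1}$. Then
$$|\operatorname{ord}_{\mathfrak p}\rho+\nu(\mathfrak p)-\nu(\sigma^{-1}\mathfrak p)|\le b(\mathfrak p).\tag{5}$$
Both $\nu$ and $b$ have finite support. If $\rho=1$, summing (5) from either end of an infinite orbit bounds $|\nu|$ on the non-periodic primes by a computable divisor.

Once the poles at the periodic primes are bounded too, $u$ lies in a known finite-dimensional $F$-space. The largest $\phi$-stable subspace of that space is computed by a descending chain, and (R) for $F$ applies to it. This settles (R) for flag steps.

*Problem (R) on $\mathbb P^1$.* Each coordinate $y$ of a solution satisfies a computable scalar equation $Ly=0$ of some order $n'$. At a periodic prime with local parameter $\tau=t^{\pm1}$, normalize $L$ so that its coefficients lie in $F[[\tau]]$ and its reduction $L_0\in F[\sigma]$ is nonzero.

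In a Π-step, the leading term $y_0t^j$ of $y$ satisfies $L_0(y_0t^j)=0$. By (H) for $F$, the class of $\alpha^j$ lies in a computable finite list. Since $\alpha$ has infinite order modulo $\partial F$, (M) bounds $j$.

In a Σ-step, put $\tau=1/t$. For $\xi\in C$, substitute $y=t^\xi\sum_{j\ge0}y_j\tau^j$, using the formal rule $\sigma t^\xi=t^\xi(1+\beta\tau)^\xi$. The resulting equations have the form
$$L_0y_j=\sum_{i<j}L_{ji}(\xi)\,y_i,\qquad L_{ji}\in F[\xi][\sigma].$$
By induction and (R) for $F$, each $y_j$ lies in a computable finite-dimensional $C$-space that does not depend on $\xi$. Let $S_j\subseteq C$ be the set of $\xi$ for which the first $j$ equations have a solution with $y_0\neq0$. It is a computable constructible set. We claim that some $S_j$ is finite, which bounds the degree of $y$.

Otherwise all truncated systems are solvable over $C(\xi)$ with $\xi$ transcendental. Finite dimensionality then gives a full series solution with $y_0\neq 0$. Replacing $\xi$ by $\xi+i$ for $0\le i\le n'$ gives $n'+1$ solutions of $t^{-\xi}Lt^\xi$ in $F(\xi)((\tau))$. They have distinct leading exponents, so they are independent over $C(\xi)$.

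But $C(\xi)$ is the whole field of constants of $F(\xi)((\tau))$. Indeed, an invariant series $f_0\tau^j+f_1\tau^{j+1}+\cdots$ with $j\ne0$ and $f_0\neq 0$ has $f_0$ constant and $\sigma f_1-f_1=jf_0\beta$. Specializing $\xi$ contradicts the choice of $\beta$. An operator of order $n'$ cannot have $n'+1$ independent solutions, so the claim holds.

*Problem (H).* By (5), the orbit sums of $\operatorname{div}\rho$ are bounded, and they vanish outside finitely many known orbits. So $\operatorname{div}\rho=D_0+(\sigma-1)D$, with $D_0$ in a computable finite list. The divisor $D_0$ is principal. After dividing $A$ by one of finitely many functions, we may assume $D_0=0$.

On $\mathbb P^1$ we can make $D$ principal as before. Rescaling $u$ then gives $\rho\in F^*$. Adjoin a symbol $\chi$ with $\sigma\chi=\chi/\rho$, so that $\chi u$ is a solution. Its leading term at infinity shows that $L_0$ has a first-order right factor of class $\rho^{-1}$, up to a power of $\alpha$ in a Π-step. Since $\alpha\in\partial E$, (H) for $F$ gives a finite list for $\rho$.

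For a flag step we use induction on $n$, the case $n=1$ being trivial. It suffices either to find a proper nonzero submodule or to show that no $u$ exists. In the first case we recurse on the submodule and the quotient.

Write $D$ as the divisor of a homogeneous $f\in Q$. Then $\phi(u/f)\in\bar F^*\,u/f$. The argument for denominators gives a computable divisor $\Theta$, with equation $\vartheta\in R$, such that $s=\vartheta u/f$ lies in $R^n$. Multiply $A$ by a function with divisor $\Theta-\sigma\Theta$. Now $\phi s\in\bar F^*s$, so $s\in U_\infty$.

Take $t$ from Proposition 6 and compute $W=U_\infty[t]$. This space is defined over $F$: it comes from the largest $\phi$-stable subspace of $H^0(Y,\omega_Y^{-t})^n$. If $W=0$, no $u$ exists. If $W$ spans a proper nonzero subspace of $Q^n$, we have found a submodule.

Suppose that $W$ spans $Q^n$. Let $\lambda$ be the degree of $s$, and let $\Delta=s_{Q^n}\in R$. By (3), the elements
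$$\det(s,w_1,\dots,w_{n-1})/\Delta,\qquad w_i\in W,$$
span a nonzero $\sigma$-stable subspace of some $R_\mu$. By Lemma 3(b), this is all of $R_\mu$. Hence $|\mu|<\dim V_\mu\le(\dim W)^{n-1}$. Since $\Delta$ divides an element of degree $2nt\eta$, we get $|\lambda|\le|\mu|+2t|\eta|$. So $|\lambda|\le t'$ for a computable $t'$.

Consequently, if $u$ exists, then $U_\infty[t']\cap Qu$ is a nonzero submodule of $U_\infty[t']$, defined over $F$, that does not span $Q^n$. By Section 2.2 we can decide whether a submodule with these properties exists, and find one. Its span gives a proper nonzero submodule over $E$. ∎

Proposition 7 and Lemma 2 allow us to check, one step after another, that a proposed chain is a tower. For flag steps, the data in (F1) and the polarization are supplied as part of the chain.

**Proposition 8.** Let $L$ be a difference field obtained from $C$ by successively adjoining fundamental matrices. Then $(L,\sigma^p)$ embeds into the last field of a tower for some $p\ge1$.

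*Proof.* Fix the number $l$ of adjunctions. Consider all chains $C=F_0\subseteq\dots\subseteq F_l$ of difference fields, for any power of $\sigma$, such that $L\subseteq F_l$ and each $F_j$ is finite over $F_{j-1}(\Phi_j)$ for a fundamental matrix $\Phi_j$. Choose one for which
$$(\operatorname{trdeg}F_l/F_{l-1},\ \dots,\ \operatorname{trdeg}F_1/F_0)$$
is lexicographically least. Replace each $F_j$ by its algebraic closure in $F_l$. The Galois group $\mathcal G$ of $P=F_{j-1}(\Phi_j)$ over $F_{j-1}$ is then connected.

Let $\mathcal B$ be a Borel subgroup of $\mathcal G$. It has a normal series with quotients $\mathbb G_a$ and $\mathbb G_m$. By (PV2) and Hilbert's Theorem 90, $P$ is obtained from $P^{\mathcal B}$ by Σ-steps and Π-steps.

Suppose $\mathcal B\ne\mathcal G$. Then $j\ge2$, because Galois groups over $C$ are commutative. We have $P^{\mathcal B}=F_{j-1}(Y)$, where $Y$ is the quotient of the torsor by $\mathcal B$. Condition (F1) holds with $G$ the simply connected cover of the semisimple quotient of $\mathcal G$. Condition (F2) holds because the simple factors of $\mathfrak g$ are irreducible and pairwise non-isomorphic representations of $\mathcal G$.

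For (F3), take $k=F_{j-2}$. Let $Z$ be the normalization in $F_{j-1}$ of the projective closure of $\operatorname{Spec}k[\Phi_{j-1}]$, with the divisor at infinity.

Suppose that some $\mathfrak l_i$ descends. By (PV1), we can adjoin a fundamental matrix $\Psi$ of the corresponding $k$-module to $F_{j-1},\dots,F_l$. This gives another chain of the permitted kind. The module $\mathfrak l_i$ has a fundamental matrix over $F_j$ with an entry transcendental over $F_{j-1}$. That entry now lies in $F_{j-1}(\Psi)$. So the $j$-th transcendence degree drops and the later ones do not increase, contrary to minimality. Thus (F3) holds.

It remains to absorb the finite extension $F_j/P$. Replace every intermediate field just constructed by its algebraic closure in $F_j$. Each step is then replaced by a geometrically connected finite cover. Its branch divisor is $\sigma$-stable, and so consists of periodic primes.

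Flag varieties and the affine line are simply connected. By purity of the branch locus, the cover is trivial for flag steps and Σ-steps. For a Π-step, it is a rational curve with one point above each of $0$ and $\infty$. A coordinate $t'$ with these points as zero and pole satisfies $\sigma t'=\alpha't'$, so we again have a Π-step. ∎

## 4 Block-Projective Loops

### 4.1 Loops with assignments only

Let $\tau$ be a block-projective map with coefficients in $C$. An orbit of $\tau$ is *nonsingular* if, at each of its points, all $A_j$ are defined and invertible and the last coordinate of $A_j(\mathbf x_j,1)^{T}$ is nonzero. This is automatic for affine block updates with polynomial entries and constant nonzero determinants.

**Theorem 9.** Given $\tau$ and a point $\mathbf a\in C^m$ with nonsingular orbit, one can compute $p\ge1$ such that the Zariski closures of $\{\tau^{i+pn}(\mathbf a)\mid n\ge0\}$, for $0\le i<p$, are irreducible. One can also compute their ideals.

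*Proof.* Introduce matrices $\Phi_j$, initially the identity, with the update $\Phi_j\mapsto A_j\Phi_j$. Recover $\mathbf x_j$ from $[\mathbf x_j:1]=\Phi_j[\mathbf a_j:1]$. This defines a birational map $\tilde\tau$ of a product of general linear groups, which is a local isomorphism along the orbit of the identity. The original orbit is the image of this orbit under a rational map that is regular along it. So it suffices to treat $\tilde\tau$.

We enumerate *certificates* until one passes the checks of Section 3.3. A certificate consists of:

- an integer $p\geq 1$;
- an irreducible closed subvariety $W$ that contains the identity and is mapped birationally to itself by $\tilde\tau^p$;
- an embedding of $C(W)$, with the automorphism induced by $\tilde\tau^p$, into the last field of a tower.

*Correctness.* Given a certificate, $C(W)$ has constants $C$. Let $W_j$ be the closure of the projection of $W$ to the first $j$ factors. Then $C(W_j)$ is generated over $C(W_{j-1})$ by the fundamental matrix $\Phi_j$.

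Suppose that the $\tilde\tau^p$-orbit is dense in $W_{j-1}$. Its closure then meets the generic fibre of $W_j\to W_{j-1}$ in a nonempty stable closed set. By (PV2), this set is the whole fibre. By induction, the orbit is dense in $W$. The other residue classes have the closures $\tilde\tau^i(W)$.

*Termination.* The closure of the orbit without its first point is contained in the closure of the whole orbit. The map $\tilde\tau$ matches their components birationally. So the two closures coincide, and $\tilde\tau$ permutes the components.

If there are several components, pass to a power that fixes one through the initial point. By Noetherian induction, some power has an irreducible orbit closure $W$. An invariant rational function on $W$ is constant along this dense orbit, so $C(W)$ has constants $C$. Proposition 8 now provides a certificate for a further power. ∎

**Corollary 10.** For an inner loop of either kind, one can compute $p\ge1$ such that the ideals $\mathcal I(\{g_{i+pn}\mid n\geq 0\})$, for $0\le i<p$, are prime, and one can compute these ideals. In particular, connectedness is decidable. Torsion-free invertible extended P-solvable loops are connected.

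*Proof.* For a block-projective loop, make the counter the first block. Apply Theorem 9 over $C=\bar\Omega$ to the point $(0,x)$. Its orbit is nonsingular because every $g_n(x)$ is a generic point.

For an extended P-solvable loop, choose $p$ such that the $\theta_i^p$ generate a torsion-free group $\Theta$. On a residue class modulo $p$, distinct products of an exponential from $\Theta$ and powers of the factorials are dissimilar hypergeometric terms. They are therefore linearly independent over $\mathbb K[n]$. The sequences in the closed form thus lie in a polynomial ring over the group algebra of $\Theta$, which is a domain with a computable presentation. The required ideal is the kernel of the substitution into its fraction field, and is computed by elimination as in [7]. ∎

### 4.2 Loops with conditional branches

For sets of birational maps, write $S;S'=\{g'\circ g\mid g\in S,\ g'\in S'\}$.

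**Lemma 11.** The ideal $\mathcal I(S;S')$ depends only on $\mathcal I(S)$ and $\mathcal I(S')$, and is computable from them. It is prime if both are prime.

*Proof.* A polynomial $p(u,y)$ lies in $\mathcal I(S;S')$ if and only if $p(g^{-1}(x),g'(x))=0$ for all $g\in S$ and $g'\in S'$. These points form a product of two sets of $\Omega$-rational points. Hence
$$\mathcal I(S;S')=\mathbb K[u,y]\cap\big(\mathcal I(S)(u,x)+\mathcal I(S')(x,y)\big)\,\Omega[u,y].$$
An irreducible variety with dense rational points is geometrically irreducible, so a product of two of them is irreducible. ∎

We call this operation a *composition* and denote it by $\mathcal I(S)*\mathcal I(S')$. The next algorithm differs from that of [8] by discarding a branch as soon as it contributes nothing.

**Algorithm 1** (fixed point computation)

*Input:* the ideals of connected sets $S_1,\dots,S_r$.
*Output:* the ideal of the monoid they generate.

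1. Set $\mathcal I:=\langle y_1-x_1,\dots,y_m-x_m\rangle$, and put $1,\dots,r$ in a queue.
2. While the queue is nonempty, remove its first element $i$ and compute $\mathcal I':=\mathcal I*\mathcal I(S_i)$. If $\mathcal I'\ne\mathcal I$, set $\mathcal I:=\mathcal I'$ and append $i$ to the queue.
3. Return $\mathcal I$.

**Theorem 12.** Algorithm 1 is correct, returns a prime ideal, and performs at most $m+r$ compositions. In particular, it computes the invariant ideal of $(B_1^*;\dots;B_r^*)^*$ when all inner loops are connected.

*Proof.* Let $T_j=S_1;S_2;\dots;S_j$, with indices read modulo $r$. These sets increase, and their union is the generated monoid. Their ideals are prime by Lemma 11.

We have $T_{j+r}=T_r;T_j$. So by Lemma 11, $\mathcal I(T_j)=\mathcal I(T_{j-1})$ implies $\mathcal I(T_{j+r})=\mathcal I(T_{j+r-1})$. A branch that fails to change the ideal once therefore never changes it again, and may be discarded.

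Each change increases the dimension of $J(T_j)$, which starts at $0$ and is at most $m$. Hence there are at most $m$ changes, and at most $r$ compositions without a change. ∎

**Example 13.** Connectedness cannot be dropped. Let $B_1$ be $x:=-x$ and let $B_2$ be $x:=1-x$. Both are extended P-solvable, with the closed forms $(-1)^nx$ and $\frac12+(-1)^n(x-\frac12)$.

Each $T_j$ is finite, and its ideal is generated by $\prod_{g\in T_j}(y-g(x))$. The generated monoid is infinite, since it contains $x\mapsto x+1$. So $T_j$ grows in every round, and the ideals decrease strictly without reaching zero. The fixed point algorithm of [8] does not terminate on this loop. The loop is admissible, so it is covered by Theorem 16 below.

### 4.3 Nested loops

Let $\Omega^S$ be the field of rational functions fixed by all maps in $S$.

**Lemma 14.** Let $S$ be a monoid of birational maps. Then $J(S)$ is generated by the polynomials in $\Omega^S[y]$ that vanish at $y=x$. The coefficients of its reduced Gröbner basis generate $\Omega^S$. If $J(S)$ is prime, then $\Omega^S$ is algebraically closed in $\Omega$.

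*Proof.* Let $g\in S$ act on coefficients. Then $g^*J(S)=J(S\circ g)\supseteq J(S)$, and equality follows from the ascending chain condition. So the reduced Gröbner basis has coefficients in $\Omega^S$, and it vanishes at $x$. Conversely, a polynomial over $\Omega^S$ that vanishes at $x$ vanishes at every $g(x)$.

If $f=u/w\in\Omega^S$, then $u(y)-f\,w(y)\in J(S)$. Taking normal forms expresses $f$ in the coefficients of the basis. Finally, a prime $J(S)$ has dense rational points and is thus geometrically prime. So the extension $\Omega/\Omega^S$ is regular. ∎

Thus the ideal of a monoid and its fixed field can be computed from each other. The fixed field is also that of the group generated by the monoid.

**Lemma 15.** Let $\Gamma\subseteq\mathrm{BP}(\Xi)$ be a finitely generated group. Let $N$ be the field of those $f\in\Omega$ that have a finite orbit under each single element of $\Gamma$. Then $\Gamma$ acts on $N$ through a finite group.

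*Proof.* The field $N$ is $\Gamma$-stable and finitely generated. Let $\Gamma'$ be the kernel of the action. Every element of $\Gamma$ has a positive power in $\Gamma'$, so $N=\Omega^{\Gamma'}$.

Put $\Omega_j=\mathbb K(\mathbf x_1,\dots,\mathbf x_j)$ and $N_j=N\cap\Omega_j$. By induction on $j$, after passing to a subgroup of finite index, we may assume that $\Gamma$ fixes $N_{j-1}$. It suffices to show that each $f\in N_j$ has a finite orbit.

Write $f=u/w$, with coprime forms of equal degree over $\Omega_{j-1}$ in the homogeneous coordinates of block $j$. The group $\Gamma$ acts semilinearly, up to scalars, on the space $V$ of forms of that degree. The subgroup $\Gamma'$ preserves the line through $w$.

Call two $\Gamma'$-stable lines *equivalent* if they contain forms whose quotient lies in $N$. Applying $\Gamma'$ to a shortest linear relation shows two things. Different classes span independent subspaces of $V$. Moreover, $V_w=\{w'\in V\mid w'/w\in N\}$ has dimension at most $\dim V$ over $N_{j-1}$.

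There are thus finitely many classes, and a subgroup of finite index preserves the class of $w$. This subgroup acts on $\mathbb P(V_w)$ by projective transformations over $N_{j-1}$, and $\Gamma'$ acts trivially. The image is a finitely generated linear torsion group, which is finite by Schur's theorem. The kernel fixes $f$. ∎

**Algorithm 2** (fixed field computation)

*Input:* generators of a group $\Gamma_0\subseteq\mathrm{BP}(\Xi)$, and the ideals of connected sets $S_1,\dots,S_r$.
*Output:* the fixed field of $\Gamma=\langle\Gamma_0,S_1,\dots,S_r\rangle$.

For $n=1,2,\dots$ do the following.

1. For each $\gamma\in\Gamma_0$ of word length at most $n$, form the connected sets $\gamma S_i\gamma^{-1}$. Also form the connected set $\{\gamma^{pj}\mid j\ge0\}$, with $p$ from Corollary 10.
2. Compute the common fixed field $N^{(n)}$ of these sets, by Algorithm 1 and Lemma 14.
3. If the generators of $\Gamma_0$ preserve $N^{(n)}$ and generate at most $n$ automorphisms of it, return the fixed field of this finite group.

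**Theorem 16.** Algorithm 2 is correct and terminates. The invariant ideal of every admissible program is computable.

*Proof.* *Correctness.* Each $N^{(n)}$ contains $\Omega^\Gamma$ and is fixed pointwise by all $S_i$. So its $\Gamma_0$-invariant elements form exactly $\Omega^\Gamma$.

*Termination.* By Theorem 12 and Lemma 14, the fields $N^{(n)}$ are algebraically closed in $\Omega$. For the same reason, the fixed field of $\{\gamma^{pj}\}$ consists of all functions with finite $\gamma$-orbit. The fields $N^{(n)}$ therefore decrease, and they stabilize because every strict decrease lowers the transcendence degree. Their limit is $\Gamma_0$-stable and is contained in the field of Lemma 15. Hence the test in line 3 eventually succeeds.

*Programs.* By Corollary 10, a non-connected inner loop is a finite union of sets $\{g_i\};S_i$, where $g_i\in\mathrm{BP}(\Xi)$ and $S_i=\{g_{i+pn}\circ g_i^{-1}\mid n\ge0\}$ is connected. So we may assume that every atom is a single map in $\mathrm{BP}(\Xi)$ or a connected set with a known ideal.

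For each subprogram $P$ we compute a map $w_P\in S(P)\cap\mathrm{BP}(\Xi)$ and generators of the group $H_P=\langle w_P^{-1}S(P)\rangle$. The generators are finitely many maps in $\mathrm{BP}(\Xi)$ and finitely many connected sets. They are given by the following rules.

| Program | $w$ | $H$ |
|---|---|---|
| single map $g$ | $g$ | trivial |
| connected set $S$ | identity | $\langle S\rangle$ |
| $P+P'$ | $w_P$ | $\langle H_P,\ H_{P'},\ w_P^{-1}w_{P'}\rangle$ |
| $P;P'$ | $w_{P'}w_P$ | $\langle H_P,\ w_P^{-1}H_{P'}w_P\rangle$ |
| $P^*$ | identity | $\langle w_P,\ H_P\rangle$ |

The monoid $S(P^*)$ generates the group $H_{P^*}$. So Algorithm 2 and Lemma 14 compute its ideal. For $P+P'$ we intersect the two ideals, and for $P;P'$ we use Lemma 11. ∎

The loop from the introduction is admissible. The branch $B_1$ lies in $\mathrm{BP}(\Xi)$ for $\Xi=(\{c\},\{a,b\},\{u,v\})$. The inner loop $B_2^*$ has the closed form $c+nu^2v$, and is therefore connected.

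## 5 Conclusions

We have shown that all polynomial invariants of admissible programs, for symbolic initial values, are computable. The branches may involve linear recurrences of any order, nested to any depth, and connected branches need not share a block order. When all inner loops of a multi-path loop are connected, $m+r$ compositions suffice. The algorithms of Theorems 9 and 16 use unbounded searches. We give no complexity bound for them and have not implemented them.

The natural remaining case is that of non-connected branches without a common block order. For any polynomial automorphism $f$, the involutions $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(f(y),f^{-1}(x))$ are P-solvable, and their product is $(f,f^{-1})$. This case therefore involves the orbit closures of arbitrary polynomial automorphisms, whose computability is among the questions raised by Whang [21].
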